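# Staleness Changes the Convergence Exponent of Sparsified Asynchronous Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the usual analyses of sparsified asynchronous SGD, keeping $k$ of $d$ coordinates costs a power of $d/k$, and staleness leaves the order of convergence unchanged. Such bounds say little while the model is still sparse, that is, during the first $d/k$ updates. We determine the joint effect of top-$k$ sparsification and staleness in this regime, for least squares. With $n$ workers in round robin, learning rate $\eta$ and smoothness $L$ along $k$-sparse directions, the worst-case error after $T$ updates is $T^{-\beta(\alpha)+o(1)}$, where $\alpha=\eta L\cot(\pi/4n)$. The function $\beta$ decreases strictly on $(0,2)$ and tends to zero at $2$. For $\alpha\ge2$ the worst-case error does not tend to zero. At a fixed learning rate, each added worker therefore lowers the exponent of the rate. For arbitrary bounded delays we prove the same law up to a factor $\pi/2$ in $\alpha$. The upper bounds extend to large mini-batches, with logarithmic dependence on $d$.

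## 1 Introduction

Two techniques are commonly used to keep the workers of a parameter server busy. Asynchrony lets the server apply a gradient computed on an old model. Sparsification lets a worker send only the $k$ largest entries of that gradient. Together they give the memory-less iteration

$$x_{t+1}=x_t-\eta\,\Phi_k\big(g(x_{\tau_t})\big),\qquad \tau_t\le t,$$

where $g$ is an exact or stochastic gradient and $\Phi_k$ is the top-$k$ operator.

Candela, Franzese, Filippone and Michiardi [5] asked how the two techniques interact. Assuming that the sparse stale gradient stays aligned with the true one, they obtained an ergodic rate $O(1/\sqrt T)$ and concluded that the effect of staleness vanishes asymptotically. They also proposed studying gradient sparsification as a way to compress a model during training.

A run started at zero has at most $kT$ non-zero weights after $T$ updates. A bound containing $d/k$ becomes informative only when $kT$ exceeds $d$, and by then this guarantee of sparsity is gone. The regime $kT<d$ is a realistic one: it includes the most aggressive setting tested in [5], with $k/d=10^{-4}$ and fewer than $5000$ updates.

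In this work we ask for the rate that holds uniformly in the dimension. For least squares we find it exactly, and its exponent depends on the delay.

### 1.1 Related work

Without sparsification, delayed gradient descent on convex quadratics has rate $O(1/T)$ for every delay, provided the learning rate is small enough [3]. Its exact stability threshold goes back to Levin and May [12].

Top-$k$ methods with memory are analysed in [1, 17], and memory-less top-$k$ can diverge when the gradient noise is persistent [4]. Delay and compression are treated separately in [18] and jointly in [5, 9, 19]. These guarantees depend on a compression parameter, which is $d/k$ in the worst case. Dimension-free $O(1/T)$ bounds for greedy coordinate descent [8] involve the $\ell_1$ diameter of a level set, which the size of the solution does not control.

With one worker and $k=1$, the iteration on least squares is matching pursuit with shrinkage. Upper bounds are due to DeVore and Temlyakov [6], Sil'nichenko [16], and Nelson and Temlyakov [14], and lower bounds to Livshitz and Temlyakov [13], among others. The closest work to ours is by Klusowski and Siegel [10]. They prove that Sil'nichenko's exponent is sharp at unit step, remark that their method covers a range of smaller steps, and leave small steps open. All of these results concern fresh gradients.

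We borrow three kinds of ideas. Measuring progress by the length of the path comes from [6], and equation (2) below is Sil'nichenko's. Our Lyapunov function uses a multiplier of Zames–Falb type [11, 20], and periodic orbits that match such multipliers appear in [15, 21]. Describing a run by its Gram matrix is the method of performance estimation [7].

### 1.2 Contributions

Our subject is the asynchronous case $n\ge2$. The proofs also cover $n=1$. The main result is that, for round robin, the learning rate and the delay determine the exponent through the single number

$$\alpha=\eta L\cot\frac{\pi}{4n}.$$

- For $\alpha<2$ the worst-case error is $T^{-\beta(\alpha)+o(1)}$, and for $\alpha\ge2$ it stays above a positive constant (Theorem 1). The exact threshold for uniform convergence is thus $\eta L=2\tan(\pi/4n)$.
- For arbitrary delays of at most $n-1$ steps, the upper bound holds with $2n-1$ in place of $\cot(\pi/4n)$ (Theorem 2).
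- Both upper bounds hold for mini-batch SGD down to an explicit noise level (Corollary 1).

No alignment assumption is used. Section 2 defines the algorithm and the function $\beta$, Section 3 states the results, and Section 4 gives numerical values. The appendices contain the complete proofs.

## 2 Sparsified Asynchronous SGD

**Gradient sparsification.** Throughout, $\|\cdot\|$ is the Euclidean norm.

**Definition 1.** The operator $\Phi_k:\mathbb R^d\to\mathbb R^d$ keeps $k$ entries of largest magnitude and sets the others to zero. Ties are broken arbitrarily.

**Definition 2.** The $k$-support norm $\|\cdot\|_{(k)}$ [2] has as its unit ball the convex hull of the $k$-sparse unit vectors.

This norm is the $\ell_1$ norm when $k=1$, and it equals the Euclidean norm on $k$-sparse vectors. Its dual norm is $u\mapsto\|\Phi_k(u)\|$.

**Stale updates.** Let $S\ge0$ be the maximum delay and put $n=S+1$.

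**Definition 3.** A *schedule* is a sequence of integers with $\max(t-S,0)\le\tau_t\le t$. The *round-robin* schedule is $\tau_t=\max(t-S,0)$. It is produced by $n$ equally fast workers that all start from $x_0$.

We study

$$x_0=0,\qquad x_{t+1}=x_t-\eta\,\Phi_k\big(\nabla f(x_{\tau_t})+\xi_t\big).\tag{1}$$

The gradients are *exact* if $\xi_t=0$.

**The exponent.** An even function $K:\mathbb R\to\mathbb R$ is *positive definite* if all matrices $(K(u_i-u_j))_{i,j}$ are positive semidefinite.

**Definition 4.** For $p>0$, a *$p$-profile* is a Lipschitz function $\varphi:[0,\infty)\to\mathbb R$ with $\varphi(0)=0$ and $\varphi(1)=1$ such that $K(u)=e^{pu}\varphi(e^u)$ is even and positive definite. Let $\Lambda(p)$ be the infimum of the Lipschitz constants of $p$-profiles.

**Lemma 1.** *For $0<\alpha<2$, the function $p\mapsto(2-\alpha)\Lambda(p)-2p$ is strictly decreasing and has a zero $p(\alpha)$. The function*

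$$\beta(\alpha)=\frac{p(\alpha)}{1+p(\alpha)}$$

*is continuous, strictly decreasing and smaller than $8/11$, and it tends to $0$ as $\alpha\to2$. For $\alpha\ge0.78$ we have $\beta(\alpha)=\gamma/(2+\gamma)$, where $\gamma\in(0,3/2]$ solves*

$$\gamma\Big(\frac{2+\gamma}{1+\gamma}\,(1+\gamma)^{1/(2+\gamma)}-1\Big)=2-\alpha.\tag{2}$$

The proof is in Appendices A.1 and B.

## 3 Dimension-free convergence

**Assumption 1.** The loss is $f(x)=\frac12\|Ax-y\|^2$, and $\|Av\|^2\le L\|v\|^2$ for all $k$-sparse $v$.

**Assumption 2.** Some minimizer $x^\star$ of $f$ satisfies $\|x^\star\|_{(k)}\le R$.

Let $E_T$ be the supremum of $(f(x_T)-f(x^\star))/(LR^2)$ for exact gradients and the round-robin schedule. The supremum is over all dimensions, all $(A,y)$ satisfying the assumptions, and all ways of breaking ties.

**Theorem 1.** *Let $k,n\ge1$, $\eta>0$ and $\alpha=\eta L\cot(\pi/4n)$.*

*(a) If $\alpha<2$, then for every $\varepsilon>0$ there are $c,C>0$ such that*

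$$c\,T^{-\beta(\alpha)-\varepsilon}\le E_T\le C\,T^{-\beta(\alpha)+\varepsilon}\qquad\text{for all }T\ge1.$$

*(b) If $\alpha\ge2$, then there is $c>0$ such that $E_T\ge c$ for all $T\ge1$.*

*The constants depend only on $\eta L$, $n$ and $\varepsilon$. The lower bounds hold with $d=k(T+1)$ and a $k$-sparse minimizer, for every tie-breaking rule, and for the best of the iterates $x_0,\dots,x_T$.*

**Theorem 2.** *Let Assumptions 1–2 hold and suppose that $\bar\alpha=\eta L(2n-1)<2$. For exact gradients, every schedule and every $\varepsilon>0$,*

$$f(x_T)-f(x^\star)\le C\,LR^2\,T^{-\beta(\bar\alpha)+\varepsilon},$$

*where $C$ depends only on $\eta L$, $n$ and $\varepsilon$.*

Round robin is one of these schedules, and $\alpha\le\bar\alpha<\frac\pi2\alpha$. So the exponent of the worst schedule lies between $\beta(\bar\alpha)$ and $\beta(\alpha)$.

For mini-batches of size $B$ we add one assumption.

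**Assumption 3.** Given the past and $\tau_t$, every coordinate of $\xi_t$ is centred and sub-Gaussian with variance proxy $\sigma^2/B$.

**Corollary 1.** *Let Assumptions 1–3 hold. Put $\alpha_0=\alpha$ for round robin and $\alpha_0=\bar\alpha$ for a general schedule. Suppose that $\alpha_0<2$, and let $0<\beta'<\beta(\alpha_0)$. With probability at least $1-\epsilon$,*

$$\min_{t\le T}f(x_t)-f(x^\star)\le C\,LR^2\Big(T^{-\beta'}+\Big(\frac{\zeta}{LR}\Big)^{\frac{2\beta'}{1+\beta'}}\Big),\qquad \zeta=\sigma\sqrt{\frac{2k\log(2dT/\epsilon)}{B}},$$

*where $C$ depends only on $\eta L$, $n$ and $\beta'$.*

**Remarks.** Sparsification helps against staleness in one respect. Dense round-robin descent is stable exactly when $\eta\|A\|_{\rm op}^2<2\sin(\pi/(4n-2))$ [12]. Top-$k$ needs only $\eta L<2\tan(\pi/4n)$. Both right-hand sides behave like $\pi/2n$, but $L$ can be smaller than $\|A\|_{\rm op}^2$ by a factor $d/k$. Much larger learning rates may therefore be safe.

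The price is paid in the exponent. For dense descent with a small learning rate, the exponent is $1$ whatever the delay [3]. For top-$k$ it is below $8/11$ and decreases with every added worker.

This is consistent with asymptotic analyses. For fixed $A$ and $\alpha<2$, Appendix A.5 shows geometric convergence, with a ratio that depends on $A$. Theorem 1 describes the rate that holds uniformly in $A$, and its hard instances have $kT<d$.

The theorem also compares asynchrony with synchrony. If $n$ workers with exact gradients read the same iterate and the server applies all their updates, we obtain the fresh method with $\alpha=n\eta L$. Round robin multiplies this value by $\cot(\pi/4n)/n$, which increases from $1$ to $4/\pi$.

### 3.1 Proof sketch

A run has a short time scale, on which the delay acts, and a long one, on which the error decays.

On the short scale, $\Phi_k(u)$ is a subgradient of the convex function $\frac12\|\Phi_k(u)\|^2$. This limits the correlation between updates that are exactly $n$ steps apart. A non-negative trigonometric polynomial turns that single constraint into a Lyapunov function. It decreases by at least $(2-\alpha)\eta$ times the squared norm of the sparse gradient.

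On the long scale, we parametrize the residual by the length of its path and average its autocorrelation over dilations. If the error decayed too slowly, these averages would converge to a profile whose Lipschitz constant is below $\Lambda(p)$.

For the lower bound we superpose three orthogonal motions. The first is a slow self-similar drift built from a profile. The second is an oscillation of period $4n$, at the frequency where the trigonometric polynomial vanishes. The third is a transient that connects the other two to the common starting point of the workers.

## 4 Numerical illustration

The table evaluates Theorem 1 and equation (2) at $\eta L=0.1$. These are computed worst-case exponents, not simulations.

| Workers $n$ | 7 | 8 | 10 | 12 | 14 | 16 |
|---|---|---|---|---|---|---|
| $\alpha$ | 0.89 | 1.02 | 1.27 | 1.53 | 1.78 | 2.04 |
| $\beta(\alpha)$ | 0.40 | 0.36 | 0.28 | 0.20 | 0.10 | no uniform convergence |

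Reaching error $\varepsilon$ takes about $\varepsilon^{-2.8}$ updates with eight workers and about $\varepsilon^{-10}$ with fourteen. The same exponents give the worst-case trade-off between the error and the sparsity budget $kT$.

As a check, $n=1$ and $\eta L=1$ give $\beta\approx0.366$. The residual norm then decays with exponent $\beta/2$, in agreement with [10].

## 5 Conclusion

We determined the dimension-free rate of memory-less top-$k$ descent on least squares under round-robin staleness. The delay multiplies the effective learning rate by $\cot(\pi/4n)$, and the effective learning rate sets the exponent. A run can therefore be stable and still have a very poor worst-case trade-off between sparsity and accuracy.

The lower bounds carry over to every class of losses that contains least squares. The upper bounds use the quadratic structure. We leave open the exact exponent for the worst bounded schedule, and its analogue for other losses.

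## A Proof of the theorems

Section A.1 studies $\beta$, and Section A.2 fixes the notation. Sections A.3 and A.4 build the Lyapunov function. Sections A.5 and A.6 derive the upper and lower bounds.

### A.1 Proof of Lemma 1

The closed form (2) is proved in Appendix B. Here we prove the other claims.

Let $\varphi$ be a $p$-profile with Lipschitz constant $\ell$. Since $K$ is even and $|K|\le K(0)=1$,

$$\varphi(z)=z^{-2p}\varphi(1/z),\qquad |\varphi(z)|\le\min\{\ell z,\;z^{-p}\}.\tag{3}$$

*Step 1: $\Lambda(p)\ge\max\{1,p\}$.* The values at $0$ and $1$ give $\ell\ge1$. By (3), $\varphi(1+h)-\varphi(1/(1+h))=-2ph+o(h)$. The two arguments differ by $2h+o(h)$, so $\ell\ge p$.

*Step 2: $\Lambda$ is finite, and $\Lambda(p)=p$ for $p\ge8/3$.* For $a>0$, the Fourier transform of $\operatorname{sech}^a$ is a positive multiple of $|\Gamma((a+i\omega)/2)|^2$. So $K(u)=\operatorname{sech}(pu)^a$ is positive definite.

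Take $a=1+1/p$. The corresponding profile is $2^az(1+z^{2p})^{-a}$. With $w=z^{2p}$, its derivative is $2^a(1+w)^{-a-1}(1-(2p+1)w)$. The maximum is $2^a$, at $w=0$, and the minimum is $-p$, at $w=1$. Finally, $2^a\le p$ for $p\ge8/3$.

*Step 3: $\Lambda$ is non-decreasing.* Let $p'<p$ and $a=(p'+1)/(p+1)$. The function $K(au)$ gives the $p'$-profile $z^{1-a}\varphi(z^a)$. Its derivative $(1-a)\varphi(z^a)/z^a+a\varphi'(z^a)$ is at most $\ell$ in absolute value.

*Step 4: $\Lambda(p+h)\le\Lambda(p)+h$ for $h>0$.* Put $a=\ell+p+1$ and $X(u)=1+\frac ha(1-e^{-au})$. The function $e^{-h|u|}X(|u|)$ has Fourier transform

$$\frac{2h(a+h)}{a}\Big(\frac1{h^2+\omega^2}-\frac1{(a+h)^2+\omega^2}\Big)\ge0.$$

Multiplying $K$ by this function gives a $(p+h)$-profile $\tilde\varphi$. We bound its derivative using $|\varphi(z)|\le z^{-p}$.

For $z=e^{-u}<1$ we have $\tilde\varphi=\varphi X(u)$, so

$$|\tilde\varphi'|\le\ell X(u)+e^{(p+1)u}X'(u)=\ell X(u)+he^{-\ell u}.$$

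The right side is non-increasing in $u$ and equals $\ell+h$ at $u=0$.

For $z=e^u>1$ we have $\tilde\varphi=\varphi e^{-2hu}X(u)$. We use $X\le e^{hu}$, $0\le X'\le 2hX$ and $2-e^{-x}\le1+x$ to get

$$|\tilde\varphi'|\le e^{-hu}\Big(\ell+he^{-(p+1)u}\big(2-e^{-(a+h)u}\big)\Big)\le(\ell+h)\,e^{-hu}(1+hu)\le\ell+h.$$

*Conclusion.* By Steps 3 and 4, $\Lambda$ is continuous and $(2-\alpha)\Lambda(p)-2p$ is strictly decreasing. This expression is positive near $0$ and negative at $8/3$. So $p(\alpha)$ exists and is smaller than $8/3$, which gives $\beta<8/11$.

By Step 4, $\Lambda(p)/p$ is strictly decreasing wherever it exceeds $1$. Hence $p(\alpha)$ is continuous and strictly decreasing. Finally, $2p(\alpha)\le(2-\alpha)\Lambda(8/3)$, which tends to $0$ as $\alpha\to2$. ∎

### A.2 Normalization

Rescaling $A$, $x$ and $y$ replaces $\eta$ by $\eta L$ and lets us assume $L=R=1$. Put $\kappa=\cot(\pi/4n)$ and $r_t=A(x^\star-x_t)$. Then

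$$f(x_t)-f(x^\star)=\tfrac12\|r_t\|^2,\qquad\nabla f(x_t)=-A^\top r_t.$$

Let $\mathcal B$ be the image under $A$ of the $k$-support unit ball. It is compact, convex and symmetric. It lies in the Euclidean unit ball and contains $r_0$. Its support function is $N(r)=\|\Phi_k(A^\top r)\|$, which is a norm on the range of $A$.

Put $q_t=N(r_{\tau_t})$. For $0\le\delta\le1/3$, a *$\delta$-run* is an infinite sequence $r_{t+1}=r_t-\eta v_t$ with

$$v_t\in(1+\delta)q_t\,\mathcal B,\qquad\langle v_t,r_{\tau_t}\rangle\ge(1-3\delta)q_t^2.\tag{4}$$

Exact gradients give $v_t=A\Phi_k(A^\top r_{\tau_t})$, which satisfies (4) with $\delta=0$.

For $t<0$ we set $r_t=r_0$, $v_t=0$ and $q_t=q_0$. We write $Q_t=\sum_{l=0}^nq_{t-l}^2$. Constants denoted by $C$ never depend on $A$, $y$, $d$, $k$, the schedule or the run.

### A.3 A trigonometric inequality

**Lemma 2.** *Let $\lambda=\big(2n\sin^2(\pi/4n)\big)^{-1}-1$. Then $\lambda\ge0$, and for all real $\omega$,*

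$$P(\omega):=\kappa-1-2\sum_{l=1}^{n-1}\cos l\omega+\lambda\cos n\omega\ \ge\ 0.$$

*Proof.* For $n=1$, both $\lambda$ and $P$ vanish. Let $n\ge2$ and $\nu=\lambda+1$. Then $\nu\ge8n/\pi^2>1$ and $\nu/\kappa=1/(n\sin(\pi/2n))\le1/\sqrt2$. Summing the cosines gives

$$P(\omega)=\kappa+\nu\cos n\omega-\sin(n\omega)\cot(\omega/2).$$

It suffices to consider $\omega\in[0,\pi]$.

On $[2\pi/n,\pi]$ we have $0\le\cot(\omega/2)\le\cot(\pi/n)\le\kappa/4$. So $P\ge\kappa-\sqrt{\nu^2+\kappa^2/16}>0$.

On $[\pi/n,2\pi/n]$ we have $\sin n\omega\le0$. So $P\ge\kappa-\nu>0$.

It remains to treat $[0,\pi/n]$. At $\omega_0=\pi/2n$, substitution gives $P(\omega_0)=P'(\omega_0)=0$. Also $P(j\pi/n)=\kappa+(-1)^j\nu$ for $j=1,\dots,n$. These values alternate, so $P'$ has at least $n-2$ zeros in $(\pi/n,\pi)$.

Since $P$ is a polynomial of degree $n$ in $\cos\omega$, its derivative has at most $n-1$ zeros in $(0,\pi)$, counted with multiplicity. Thus $\omega_0$ is the only zero of $P'$ in $(0,\pi/n)$, and it is simple. As $P(\pi/n)>P(\omega_0)$, the point $\omega_0$ minimizes $P$ on $[0,\pi/n]$. ∎

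### A.4 Bounding the effect of delayed gradients

As in Corollary 1, let $\alpha_0=\eta\kappa$ for round robin and $\alpha_0=\eta(2n-1)$ for a general schedule.

**Lemma 3.** *Let $\alpha'>\alpha_0$. For all sufficiently small $\delta$, every $\delta$-run admits numbers $V_t$, $t\ge0$, with*

$$\|r_t\|^2\le V_t\le\|r_t\|^2+CQ_t,\qquad V_{t+1}\le V_t-(2-\alpha')\eta\,q_t^2.\tag{5}$$

*Proof.* Since $r_t=r_{\tau_t}-\eta\sum_{l=1}^{t-\tau_t}v_{t-l}$,

$$\|r_{t+1}\|^2-\|r_t\|^2=-2\eta\langle v_t,r_{\tau_t}\rangle+\eta^2\Big(\|v_t\|^2+2\sum_{l=1}^{t-\tau_t}\langle v_t,v_{t-l}\rangle\Big).\tag{6}$$

*General schedule.* Take $V_t=\|r_t\|^2+\eta^2\sum_{l=1}^S(n-l)\|v_{t-l}\|^2$. Using $2\langle v_t,v_{t-l}\rangle\le\|v_t\|^2+\|v_{t-l}\|^2$ in (6) gives

$$V_{t+1}-V_t\le-2\eta\langle v_t,r_{\tau_t}\rangle+\eta^2(2n-1)\|v_t\|^2.$$

Now (4) gives (5).

*Round robin.* Define

$$I_t=(\kappa-1)\|v_t\|^2-2\sum_{l=1}^{n-1}\langle v_t,v_{t-l}\rangle+\lambda\langle v_t,v_{t-n}\rangle.$$

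The bracket in (6) equals $\kappa\|v_t\|^2+\lambda\langle v_t,v_{t-n}\rangle-I_t$.

The Fejér–Riesz theorem says that a non-negative cosine polynomial of degree at most $n$ equals $|\sum_{j=0}^nc_je^{ij\omega}|^2$ for some real $c_j$. Apply it to $P$. Comparing coefficients gives $\sum_iI_i=\sum_i\|\sum_jc_jv_{i-j}\|^2$ for every finitely supported sequence $v$.

Apply this identity to $v$ with its terms of index at least $t$ set to zero. We obtain

$$\sum_{i<t}I_i=\sum_{i<t}\Big\|\sum_jc_jv_{i-j}\Big\|^2+W_t,\qquad W_t=\sum_{i=t}^{t+n-1}\Big\|\sum_{j>i-t}c_jv_{i-j}\Big\|^2.$$

Hence $I_t\ge W_{t+1}-W_t$ and $0\le W_t\le CQ_t$.

Next, $\eta v_{t-n}=r_{t-n}-r_{t-n+1}$. Here $r_{t-n+1}=r_{\tau_t}$ and $N(r_{t-n})=q_{t-1}$. By (4),

$$\eta\langle v_t,v_{t-n}\rangle\le(1+\delta)q_tq_{t-1}-(1-3\delta)q_t^2\le\tfrac{1+\delta}2\,(q_{t-1}^2-q_t^2)+4\delta q_t^2.$$

Take $V_t=\|r_t\|^2+\eta^2W_t+\frac{1+\delta}2\eta\lambda\,q_{t-1}^2$. Then

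$$V_{t+1}-V_t\le-\eta q_t^2\big(2-6\delta-(1+\delta)^2\eta\kappa-4\lambda\delta\big),$$

which gives (5) for small $\delta$. ∎

### A.5 Derivation of the upper bounds

For a $\delta$-run, define the path length by $b_0=1$ and $b_{t+1}=b_t+(1+\delta)\eta q_t$. Then $r_t\in b_t\mathcal B$, so

$$\|r_t\|^2\le b_tN(r_t).\tag{7}$$

**Proposition 1.** *Let $\alpha_0<2$ and $0<p<p(\alpha_0)$. There are $\delta>0$ and $C$ such that every $\delta$-run satisfies*

$$\|r_t\|^2\le C\,b_t^{-2p}\qquad\text{and}\qquad\|r_t\|^2\le C\,(t+1)^{-p/(1+p)}.$$

*Proof.* By Lemma 1 we can choose $\alpha'\in(\alpha_0,2)$ and $\delta>0$ such that Lemma 3 applies and

$$(2-\alpha')\Lambda(p)>2p(1+\delta).\tag{8}$$

*Step 1: the path has finite length.* By (5) and $V_0\le C$,

$$\sum_{t\ge0}q_t^2\le C,\qquad Q_t\le C(V_{t-n}-V_{t+1})\quad(t\ge n).\tag{9}$$

Moreover $V_t\le2\|r_{\tau_t}\|^2+CQ_t$. Since $N$ is a norm on the range of $A$, this gives $V_t\le C_AQ_t$, where $C_A$ may depend on the instance. Together with (9) and $V_{t+1}\le V_t$, it follows that $V_t$ and $q_t$ decay geometrically. In particular $b_\infty=\lim b_t$ is finite.

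Define $r(b)$ by linear interpolation of $r(0)=0$ and $r(b_t)=r_t$, and put $r(b)=0$ for $b\ge b_\infty$. This path is continuous, and

$$r(b)-r(b')\in|b-b'|\,\mathcal B.\tag{10}$$

Define the stale path by $\tilde r(b)=r_{\tau_t}$ on $[b_t,b_{t+1})$, and by $\tilde r=r$ elsewhere. On $[b_t,b_{t+1})$, both $\|r(b)-r_t\|^2$ and $\|r(b)-\tilde r(b)\|^2$ are at most $CQ_t$.

*Step 2: a weighted energy inequality.* Consider the finite quantities

$$Z=\int_0^\infty b^{2p-1}\|r(b)\|^2\,db,\qquad F=\sum_tb_{t+1}^{2p}\,\eta q_t^2,\qquad G=\sum_t(b_{t+1}^{2p}-b_t^{2p})\,Q_t.$$

We have $b_t\ge1$ and $b_{t+1}-b_t\le C$. Hence $b_{t+1}^{2p}-b_t^{2p}\le Cb_{t-l+1}^{2p-1}$ for $0\le l\le\min(n,t)$, and so $G\le C+C\sum_tb_{t+1}^{2p-1}q_t^2$. Split this sum according to whether $b_{t+1}$ exceeds a large constant, and use (9). For every $\varepsilon>0$ we get

$$G\le\varepsilon F+C_\varepsilon.\tag{11}$$

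On $[b_t,b_{t+1})$ we have $V_t\le(1+\varepsilon)\|r(b)\|^2+C_\varepsilon Q_t$. By (5) and summation by parts,

$$(2-\alpha')F\le\sum_tb_{t+1}^{2p}(V_t-V_{t+1})=V_0+\sum_t(b_{t+1}^{2p}-b_t^{2p})V_t\le C+2p(1+\varepsilon)Z+C_\varepsilon G.\tag{12}$$

Applying (11) with a smaller $\varepsilon$ gives

$$(2-\alpha'-\varepsilon)F\le2p(1+\varepsilon)Z+C_\varepsilon.\tag{13}$$

*Step 3: $Z$ is bounded uniformly over all $\delta$-runs.* Suppose that $Z\to\infty$ along a sequence of runs, possibly on different instances. By (13) and (11), $\limsup F/Z\le2p/(2-\alpha')$ and $G/Z\to0$. Define

$$\varphi(z)=\frac1Z\int_0^\infty b^{2p-1}\langle r(zb),r(b)\rangle\,db,\qquad\tilde\varphi(z)=\frac1Z\int_0^\infty b^{2p-1}\langle r(zb),\tilde r(b)\rangle\,db.$$

The function $e^{pu}\varphi(e^u)$ is the normalized autocorrelation of $u\mapsto e^{pu}r(e^u)$. So it is even and positive definite, and $\varphi(1)=1$.

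Also $\tilde\varphi(0)=0$. By (10), the Lipschitz constant of $\tilde\varphi$ is at most

$$\frac1Z\int_0^\infty b^{2p}N(\tilde r(b))\,db\le\frac{1+(1+\delta)F}{Z}.$$

By Cauchy–Schwarz, $|\varphi(z)-\tilde\varphi(z)|\le Cz^{-p}\sqrt{G/Z}$, which tends to $0$ for each $z>0$.

By Arzelà–Ascoli, a subsequence of the functions $\tilde\varphi$ converges locally uniformly. The corresponding functions $\varphi$ converge to the same limit on $(0,\infty)$. This limit is therefore a $p$-profile with Lipschitz constant at most $2p(1+\delta)/(2-\alpha')$. That contradicts (8).

Thus $Z\le C$. By (13) and (11), all terms of (12) are at most $C$. Consequently

$$b_t^{2p}V_t\le\sum_{i\ge t}b_{i+1}^{2p}(V_i-V_{i+1})\le C,\tag{14}$$

which proves the first claim.

*Step 4: from length to time.* By (7) and $Q_t\le C$,

$$V_t\le2b_tq_t+CQ_t\le Cb_t\sqrt{Q_t}.$$

Square this inequality and use (14) and (9). For $t\ge n$ we get $V_t^{2+1/p}\le C(V_{t-n}-V_{t+1})$. For $T\ge4n$, summing over $\lceil T/2\rceil\le t\le T$ gives

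$$T\,V_T^{2+1/p}\le C\,V_{\lceil T/2\rceil-n}.$$

Put $\beta'=p/(1+p)$, so that $\beta'(2+1/p)=1+\beta'$. Let $U=\sup_t(t+1)^{\beta'}V_t$, which is finite by Step 1. The last display gives $U^{2+1/p}\le C+CU$. Hence $U\le C$. ∎

Letting $p$ approach $p(\alpha_0)$ proves the upper bound in Theorem 1(a), and Theorem 2.

*Proof of Corollary 1.* Take $p=\beta'/(1-\beta')$, and take $\delta$ from Proposition 1. By a union bound, with probability at least $1-\epsilon$ we have $\|\Phi_k(\xi_t)\|\le\zeta$ for all $t<T$. We work on this event.

Suppose that $\zeta\le\delta q_t$, and put $w=\Phi_k(A^\top r_{\tau_t}-\xi_t)$, so that $v_t=Aw$. Since $\|\Phi_k(\cdot)\|$ is a norm, $(1-\delta)q_t\le\|w\|\le(1+\delta)q_t$. Moreover

$$\langle w,A^\top r_{\tau_t}\rangle=\|w\|^2+\langle w,\xi_t\rangle\ge\|w\|(\|w\|-\delta q_t)\ge(1-3\delta)q_t^2.$$

So (4) holds at step $t$.

Let $t_1$ be the first $t<T$ with $\delta q_t<\zeta$, and put $t_1=T$ if there is none. Continuing with exact gradients from step $t_1$ gives a $\delta$-run that agrees with the algorithm up to $r_{t_1}$.

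If $t_1=T$, Proposition 1 gives the first term of the bound. Otherwise put $j=\tau_{t_1}$. By (7) and Proposition 1,

$$\|r_j\|^2\le b_j\zeta/\delta\le C\zeta\,\|r_j\|^{-1/p}.$$

Hence $\|r_j\|^2\le C\zeta^{2p/(2p+1)}$, and $2p/(2p+1)=2\beta'/(1+\beta')$. ∎

### A.6 Derivation of the lower bounds

For a sequence $z$ in a Hilbert space, write

$$M_{ji}(z)=\langle z_{j-S},\,z_i-z_{i+1}\rangle.$$

The next lemma turns a sequence with the right behaviour for large $t$ into an actual run.

**Lemma 4.** *Let $(z_t)_{t\ge1}$ be given and write $M=M(z)$. Suppose that there is $t_0\ge2n$ such that:*

1. *$M_{ii}>0$ and $\|z_i-z_{i+1}\|^2\le\eta M_{ii}$ for all $i\ge t_0$;*
2. *$M_{ji}^2\le M_{ii}M_{jj}$ for all $i,j\ge t_0$;*
3. *$\sup_{j\ge t_0}\langle z_{j-S},z_i\rangle^2/M_{jj}<\infty$ for each $i$.*

*Then there is $c>0$ with the following property. For every $k$ and $T$ there is an instance with $L=R=1$, $d=k(T+1)$ and a $k$-sparse minimizer on which round robin, under any tie-breaking rule, satisfies*

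$$\min_{t\le T}f(x_t)-f(x^\star)\ge c\min\Big\{1,\ \min_{t_0\le t\le T}\|z_t\|^2\Big\}.$$

*Proof. Step 1: truncation.* Redefine $z_t=0$ for all $t<t_0-S$. In particular $z_t=0$ for $t\le S+1$. The entries $M_{ji}$ with $i,j\ge t_0$ are unchanged, and the rows $j<t_0$ vanish. By condition 3, $M_{ji}^2\le CM_{jj}$ for $i<t_0\le j$.

*Step 2: a transient.* Choose $0<h\le\min(\eta/2,1/4)$ with $(1-2h)^S\ge1/2$, and let $H=\operatorname{diag}(h,h/2)$. In $\mathbb R^2$, put $s_t=(1,1)$ for $t\le0$ and $s_{t+1}=s_t-Hs_{t-S}$ for $t\ge0$.

In a coordinate with diagonal entry $h'$, let $\varrho_t$ be the ratio of the values at times $t+1$ and $t$. Then $\varrho_t=1$ for $t<0$, and $\varrho_t=1-h'/(\varrho_{t-1}\cdots\varrho_{t-S})$ for $t\ge0$. By induction, all ratios lie in $[1-2h,1]$, and for $t\ge0$ the ratio of the first coordinate is strictly smaller than that of the second. So $s_t$ stays in the positive quadrant, and its direction turns strictly monotonically for $t\ge0$.

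Put $M'_{ji}=M_{ji}(s)=\langle s_{j-S},Hs_{i-S}\rangle$. Then $\|s_i-s_{i+1}\|^2\le\frac\eta2M'_{ii}$.

Call $i$ and $j$ *separated* if $\max(i,S)\ne\max(j,S)$. Because the direction of $s_t$ is strictly monotone, each $i$ has an $\varepsilon_i>0$ such that

$$(M'_{ji})^2\le(1-\varepsilon_i)\,M'_{ii}M'_{jj}\qquad\text{for all }j\text{ separated from }i.$$

*Step 3: superposition.* Let $r_t=z_t\oplus Js_t$ for a large constant $J$. Then $M^r:=M(r)=M+J^2M'$, and $M^r_{ii}>0$. We claim that

$$\|r_i-r_{i+1}\|^2\le\eta M^r_{ii}\ \text{ for all }i\ge0,\qquad (M^r_{ji})^2<M^r_{ii}M^r_{jj}\ \text{ for separated }i,j\ge0.\tag{15}$$

For $i\ge t_0$, the first inequality follows by addition. For the finitely many $i<t_0$, it holds once $J$ is large.

For the second inequality, suppose first that $j<t_0$ or that $i,j\ge t_0$. Then $M_{ji}^2\le M_{ii}M_{jj}$, so

$$|M^r_{ji}|<\sqrt{M_{ii}M_{jj}}+J^2\sqrt{M'_{ii}M'_{jj}}\le\sqrt{M^r_{ii}M^r_{jj}}.$$

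If instead $i<t_0\le j$, then $M^r_{ii}=J^2M'_{ii}$. Cauchy–Schwarz gives

$$(M^r_{ji})^2\le\big(C+J^2(1-\varepsilon_i)M'_{ii}\big)M^r_{jj},$$

which is smaller than $M^r_{ii}M^r_{jj}$ for large $J$. This proves (15).

*Step 4: the instance.* Put $q_i=\sqrt{M^r_{ii}/\eta}$ and $a_i=(r_i-r_{i+1})/(\eta q_i)$. By construction $a_0=\dots=a_S$. By (15),

$$\|a_i\|\le1,\qquad\langle r_{j-S},a_j\rangle=q_j,\qquad|\langle r_{j-S},a_i\rangle|<q_j\ \text{ for separated }i,j.$$

We also have $|\langle r_{j-S},r_0\rangle|=J^2|\langle s_{j-S},s_0\rangle|\le Cq_j$. Choose $\varepsilon>0$ so that $a_\star=\varepsilon r_0$ satisfies $\|a_\star\|\le1$ and $|\langle r_{j-S},a_\star\rangle|<q_j$ for all $j$. Neither $J$ nor $\varepsilon$ depends on $T$ or $k$.

Let the columns of $A$ be $a_\star,a_S,\dots,a_{S+T-1}$, each divided by $\sqrt k$ and repeated $k$ times. Identify their span with a Euclidean space, and let $y=r_0$.

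For a $k$-sparse $v$ we have $\|Av\|\le\|v\|_1/\sqrt k\le\|v\|$, so Assumption 1 holds with $L=1$. A vector of norm $1/\varepsilon$ supported on the copies of $a_\star$ solves $Ax^\star=y$.

At step $j<T$, the $k$ largest entries of $A^\top r_{j-S}$ in magnitude are exactly those of the copies of $a_j$. Hence $A\Phi_k(A^\top r_{j-S})=q_ja_j$. By induction, the residuals of (1) are $r_0,\dots,r_T$.

Finally, $\|r_t\|\ge\|z_t\|$ for all $t$, and $\|r_t\|\ge J\|s_t\|\ge c$ for $t<t_0$. Multiplying $y$ by $\varepsilon$ gives $R=1$. ∎

**Proof of Theorem 1(b).** Let $\omega=\pi/2n$ and $z_t=(\cos\omega t,\sin\omega t)$. Then $M_{ji}=D_0(i-j+S)$, where

$$D_0(l)=\cos\omega l-\cos\omega(l+1)=2\sin(\omega/2)\,\sin\big(\omega(l+\tfrac12)\big).$$

Since $\pi/2=n\omega$, we have $|D_0(l)|\le D_0(S)=\sin\omega$ for all integers $l$. Also $\|z_i-z_{i+1}\|^2=2D_0(0)$ and $D_0(S)/D_0(0)=\kappa$. So the hypotheses of Lemma 4 hold when $\eta\kappa\ge2$, and $\|z_t\|=1$. ∎

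**Proof of the lower bound in Theorem 1(a).** Fix $p>p(\alpha)$. By Lemma 1, there is a $p$-profile $\varphi$ with Lipschitz constant $\ell<2p/(2-\alpha)$.

We may assume that $\varphi$ is continuously differentiable on $(0,\infty)$. To see this, convolve $K$ with the triangular density $\psi$ on $[-\varepsilon,\varepsilon]$, which is positive definite, and normalize. The new profile is

$$\frac1{(K*\psi)(0)}\int e^{-pv}\varphi(ze^{-v})\,\psi(v)\,dv.$$

Its Lipschitz constant is at most $\ell(1+o(1))$ as $\varepsilon\to0$.

Since $K$ is even and differentiable, $\varphi'(1)=-p$. Choose $\theta$ with $\ell/p<\theta<2/(2-\alpha)$. Then $\theta>1$ and $2(\theta-1)/\theta<\alpha$.

*The drift.* Put $\mu=1/(2p+2)$, $b_t=t^\mu$ and $w_t=b_t^{-2p-1}=t^{\mu-1}$. Positive definiteness provides vectors $m_t$ with

$$\langle m_i,m_j\rangle=(b_ib_j)^{-p}K\big(\log(b_i/b_j)\big)=b_j^{-2p}\varphi(b_i/b_j).$$

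From now on, $o(1)$ refers to $\min(i,j)\to\infty$. We have $b_{i+1}-b_i=(\mu+o(1))w_i$. The Lipschitz bound and the identity $\varphi'(1)=-p$ give

$$|M_{ji}(m)|\le(\mu\ell+o(1))\,w_iw_j\ \text{ uniformly},\qquad M_{ji}(m)=(\mu p+o(1))\,w_iw_j\ \text{ for bounded }|i-j|.\tag{16}$$

In particular $\|m_i-m_{i+1}\|^2=M_{i+S,i}(m)-M_{i+S+1,i}(m)=o(w_i^2)$.

*The oscillation.* With $\omega=\pi/2n$, let $\Gamma(l)=e^{-\varepsilon|l|}\cos\omega l$, which is positive definite. Put $D(l)=\Gamma(l)-\Gamma(l+1)$. We claim that, for small $\varepsilon>0$,

$$-D(S)\le D(l)<D(S)\quad\text{for all integers }l\ne S,\qquad\frac{2(\theta-1)}{\theta}<\eta\,\frac{D(S)}{D(0)}.\tag{17}$$

The last inequality holds because its right side tends to $\eta\kappa=\alpha$ as $\varepsilon\to0$.

For the first part, note that $D(-1-l)=-D(l)$, and that $D(l+2n)=-e^{-2n\varepsilon}D(l)$ for $l\ge0$. So it suffices to show $|D(l)|<D(S)$ for $0\le l<2n$ with $l\ne S$. If $l\ne S+1$, this holds for $D_0$, and hence for small $\varepsilon$. For $l=S+1$ we use $\Gamma(n)=0$, which gives

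$$D(S)=e^{-\varepsilon(n-1)}\sin\omega,\qquad D(S+1)=e^{-\varepsilon(n+1)}\sin\omega.$$

This proves (17).

Choose $\chi>0$ with $\chi D(S)=\mu p(\theta-1)$, and take vectors $e_t$ with $\langle e_i,e_j\rangle=\chi\Gamma(i-j)$. Since $w_{t+1}/w_t\to1$, the sequence $u_t=w_te_t$ satisfies, uniformly,

$$M_{ji}(u)=\big(\chi D(i-j+S)+o(1)\big)w_iw_j,\qquad\|u_i-u_{i+1}\|^2=\big(2\chi D(0)+o(1)\big)w_i^2.\tag{18}$$

*Verification.* Let $z_t=m_t\oplus u_t$. By (16) and (18),

$$M_{ii}(z)=(\mu p\theta+o(1))\,w_i^2.$$

By (17), $2\chi D(0)<\eta\mu p\theta$. So condition 1 of Lemma 4 holds for large $i$.

For condition 2, recall that $\ell<p\theta$ and that $D(l)\to0$ as $|l|\to\infty$. So there is $l_0\ge S$ with

$$\sup_{|l|>l_0}\big(\mu\ell+\chi|D(l)|\big)<\mu p\theta.$$

For the finitely many $l\ne S$ with $|l|\le l_0$, (17) gives

$$|\mu p+\chi D(l)|<\mu p+\chi D(S)=\mu p\theta.$$

Apply (16) and (18) with $l=i-j+S$. For some $c>0$ and all sufficiently large $i\ne j$, we get $|M_{ji}(z)|\le(\mu p\theta-c)\,w_iw_j$. Condition 2 follows.

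Finally, (3) gives $|\langle z_{j-S},z_i\rangle|\le(\ell b_i+\chi w_i)\,w_{j-S}$, which implies condition 3.

Lemma 4 therefore applies, and $\|z_t\|^2\ge b_t^{-2p}=t^{-p/(1+p)}$. Letting $p$ decrease to $p(\alpha)$ completes the proof. ∎

## B The closed form of the exponent

Let $0.78\le\alpha<2$. The left side of (2) is continuous, vanishes at $\gamma=0$, and exceeds $1.22$ at $\gamma=3/2$. So (2) has a root $\gamma\in(0,3/2]$. Put

$$p=\gamma/2,\qquad c=\frac{\gamma}{2-\alpha},\qquad Y=(1+\gamma)^{1/(2+\gamma)}.$$

Equation (2) says that $1/c=Y^{-\gamma-1}+Y-1$. We show that $\Lambda(p)=c$. This gives $p=p(\alpha)$ and completes the proof of Lemma 1.

**Lower bound.** By (3), every $p$-profile with Lipschitz constant $\ell$ satisfies $1-\ell(Y-1)\le\varphi(Y)\le\ell Y^{-\gamma-1}$. Hence $\ell\ge c$. This is the analogue for profiles of Sil'nichenko's estimate [16].

**A matching function.** Define

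$$\varphi(z)=1-c(z-1)\ \text{ on }[1,Y],\qquad\varphi(z)=cz^{-\gamma-1}\ \text{ on }[Y,\infty),$$

and put $\varphi(z)=z^{-\gamma}\varphi(1/z)$ for $z<1$. The two pieces meet at $Y$ with equal derivatives. Clearly $|\varphi'|\le c$ on $[1,\infty)$, and $\varphi(z)=cz$ on $[0,1/Y]$.

For $1<v<Y$ we have $\varphi'(1/v)=v^{\gamma+1}J(v)$, where $J(v)=c(\gamma+1)v-\gamma(1+c)$. On one side, $J(v)\le J(Y)=cY^{-\gamma-1}\le cv^{-\gamma-1}$. On the other, $J(v)+cv^{-\gamma-1}$ is increasing for $v\ge1$ and equals $\alpha c>0$ at $v=1$. So $\varphi$ is $c$-Lipschitz.

**Positive definiteness.** Put $\varsigma=p+i\omega$. Two integrations by parts show that the Fourier transform of $K$ is

$$2\operatorname{Re}\int_1^\infty z^{\varsigma-1}\varphi(z)\,dz=2\operatorname{Re}\Big(-\frac1\varsigma-\frac{c}{\varsigma(\varsigma+1)}+\frac{c(\gamma+2)Y^{\varsigma+1}}{\varsigma\,|\varsigma+1|^2}\Big).$$

Let $a=\frac12\log(1+\gamma)$, $\beta=p/(1+p)$ and $x=\omega\log Y$. Multiplying by the positive number $|\varsigma|^2|\varsigma+1|^2/(2c(p+1)^2)$ gives the even function

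$$H(x)=\frac\alpha2\Big(1+\frac{x^2}{a^2}\Big)-(1+\beta)+2e^a\Big(\beta\cos x+\frac xa\sin x\Big).$$

We have $H(0)>0$ because $K>0$. Since $\gamma\le3/2$, we also have $a\le0.459$, $e^a\le1.582$ and $\beta\le3/7$.

For $0\le x\le\pi$, we use $\sin x\ge0$ and $1-\cos x\le x^2/2$:

$$H(x)-H(0)\ge\frac{x^2}{2a^2}\big(\alpha-2a^2e^a\beta\big)\ge\frac{x^2}{2a^2}(\alpha-0.29)\ge0.$$

For $x\ge\pi$, we use $\sin x/x\ge-0.2173$ and $1-\cos x\le2x^2/\pi^2$:

$$H(x)-H(0)\ge\frac{x^2}{2a^2}\Big(\alpha-4ae^a\Big(0.2173+\frac{2a\beta}{\pi^2}\Big)\Big)\ge\frac{x^2}{2a^2}(\alpha-0.75)\ge0.$$

The Fourier transform of $K$ is therefore positive. Hence $\varphi$ is a $p$-profile and $\Lambda(p)=c$. ∎
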